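\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newcommand{\tF}{\widetilde F}
\newcommand{\tI}{\widetilde I}
\newcommand{\td}{\widetilde d}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large Testing the fractional integration parameter under unrestricted
autoregressive dynamics: a uniformly valid and efficient test}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{description}
\item[Abstract] We test the composite hypothesis $d\ge d_0$ against $d<d_0$ in
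the $ARFIMA(p,d,0)$ model. Our test has asymptotic level $\alpha$ uniformly
over the whole half-line $d\ge d_0$ and over all non-explosive autoregressive
polynomials, with no restriction on their order or on their unit and near-unit
roots. This uniformity costs no local power. The test attains the Gaussian
power envelope at each polynomial of an explicit class, which allows orders up
to $n/\log^{C}n$ and, for fixed order, roots as close as $\log^{C}n/n$ to the
unit circle. Both ranges are optimal up to the logarithms. For fixed dynamics
and a growing order $p$, the limiting power at $d=d_0-\mu\sqrt{p/n}$ is
$\Phi(\mu-z_\alpha)$. The direction of the hypothesis is essential: in the same
setting, no uniformly valid test of $d\le d_0$ has any power beyond its level.
\end{description}

\section{Introduction}

Let $y_1,\dots,y_n$ be generated by
\begin{equation}
A(L)\Delta^{d}y_t=\sigma u_t,\qquad t=1,\dots,n, \tag{1.1}
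\end{equation}
where $L$ is the lag operator, $\Delta=1-L$, $d\in\mathbb R$, $\sigma>0$, and
all series vanish for $t\le0$. The $u_t$ are i.i.d., with a fixed sub-Gaussian
law of mean zero and variance one that has no atom at zero. The polynomial $A$
belongs to
\[
\cA_p=\{A\text{ real}:\ \deg A\le p,\ A(0)=1,\ A(z)\ne0\text{ for }|z|<1\}.
\]
The order $p\ge1$ and all parameters may depend on $n$. The problem is to test
\begin{equation}
H_0:d\ge d_0\qquad\text{against}\qquad H_1:d<d_0. \tag{1.2}
\end{equation}

Bensalma and Bentarzi [1] argue that (1.2) is the right way to extend the
Dickey--Fuller problem, and that the level must be a supremum over the whole
null. They study $A=1$, obtain limits for each fixed $d$, and leave the
autoregressive case for future work. In that case the supremum runs over $A$ as
well as $d$.

The efficient tests in the literature are justified pointwise. This is so for
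the $LM$ tests of Robinson [12] and Tanaka [14], and for the refinement by
Lobato and Velasco [9] of the test of Dolado, Gonzalo and Mayoral [5]. Hualde
and Robinson [7] estimate $d$ on an arbitrarily long compact interval, with a
compact set of short-run parameters. Bhansali, Giraitis and Kokoszka [2] and
Demetrescu, Kuzin and Hassler [4] let the order grow slowly while the short-run
spectrum stays fixed. P\"otscher [11] shows that uniformly consistent
estimation of $d$ fails over rich classes of spectra. The closest work is that
of Li, Phillips, Shi and Yu [8]. They show that one autoregressive root near
unity makes $d$ weakly identified, and they obtain robust confidence sets by
inverting tests of residual autocorrelation.

To our knowledge, no earlier test of (1.2) is known to be both efficient and
valid uniformly over $\cA_p$. We construct one. The approach rests on three
points.

\begin{description}
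\item[1] A fitted model is \emph{certified} if its polynomial is not too
persistent, its residuals look white, and it approximately solves the
likelihood equations. These conditions involve only the data and the fit.
\item[2] A certified fit cannot materially understate $d$, whatever the true
polynomial is. This follows from a deterministic rigidity statement
(Lemma~\ref{rigid}).
\item[3] One scoring step from any certified fit then gives an efficient upper
confidence bound for $d$.
\end{description}

The scoring step is Le Cam's classical device, and residual checks appear in
[8]. That one-sided inference can survive where two-sided inference fails is
the theme of Donoho [6], for functionals of a density. Reproducing kernels of
rational function spaces were used to describe estimation error in linear
systems by Ninness and Hjalmarsson [10].

Section 2 describes the efficient score and shows what cannot be tested.
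Section 3 defines the test and states the main expansion. Section 4 treats
size, power and computation, and Section 5 concludes. The longer proofs are in
the appendices.

\section{Fractional testing with autoregressive dynamics: the score approach}

\subsection{The efficient score}

We write $\|\cdot\|_s$ and $\ip{\cdot}{\cdot}$ for the norms and the inner
product on the unit circle with normalized measure, and $H^2$ for the Hardy
space. The function $k_a(z)=(1-az)^{-1}$, $0\le a<1$, satisfies
$\ip{f}{k_a}=f(a)$. Hilbert's inequality reads
\begin{equation}
\Big\|\int_0^1t(a)k_a\,da\Big\|_2^2\le\pi\int_0^1t(a)^2\,da. \tag{2.1}
\end{equation}

Let $\cA_p^\circ$ consist of the $A\in\cA_p$ without zeros on the circle. Write
such an $A$ as $\prod_{i=1}^p(1-a_iz)$, allowing $a_i=0$, and put
\[
B_A(z)=\frac{z^pA(1/z)}{A(z)},\qquad F_A=\int_0^1B_A(a)k_a\,da,\qquad
w_A=zB_AF_A.
\]
Then $B_A$ is a Blaschke product with $B_A(1)=1$. The scores of the
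autoregressive coefficients correspond to the space of filters
\[
\cK_A=\{P/A:\ \deg P\le p,\ P(0)=0\}=z(H^2\ominus B_AH^2).
\]
The score of $d$ corresponds to $-\log(1-z)=z\int_0^1k_a\,da$. The projection
of $k_a$ on $B_AH^2$ is $B_A(a)B_Ak_a$. Hence $w_A$ is the part of
$-\log(1-z)$ orthogonal to $\cK_A$, and the efficient information for $d$ is
\[
I(A)=\|w_A\|_2^2=\int_0^1\!\!\int_0^1\frac{B_A(a)B_A(a')}{1-aa'}\,da\,da'.
\]

We also use
\[
\tau(A)=\max_{|z|=1}|B_A'(z)|=\max_{|z|=1}\sum_{i=1}^p
\frac{1-|a_i|^2}{|z-a_i|^2},\qquad \beta(A)=\int_0^1|B_A(a)|\,da.
\]
The number $\tau$ is an effective lag length. These quantities satisfy
\begin{equation}
\tau\ge p,\qquad \frac1{2\tau}\le\beta\le1,\qquad I\ge\frac1{192\,\tau}.
\tag{2.2}
\end{equation}
Indeed, $|B_A'|$ has mean $p$ on the circle, and $B_A(a)\ge1-\tau(1-a)$. For
the last inequality take $a_0=1-1/(12\tau)$. Since $B_A(a)\ge1/2$ for
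$1-a\le1/(2\tau)$ and $B_A(a)\ge-1$ elsewhere,
\[
\ip{F_A}{k_{a_0}^2}=\int_0^1\frac{B_A(a)\,da}{(1-a_0a)^2}
\ge\tfrac12(12\tau)-\tfrac32(2\tau)=3\tau,
\]
whereas $\|k_{a_0}^2\|_2^2\le(12\tau)^3$.

\subsection{What cannot be tested}

The score describes the model only locally. For example, the null point
$(d,A)=(d_0+0.7,\,1)$ and the alternative $(d_0-0.3,\,1-z)$ generate the same
data. Part (i) of the next theorem is this observation, which also underlies
[8]. Part (ii) quantifies it.

\begin{theorem}\label{limits}
Let the $u_t$ be Gaussian.
\begin{enumerate}
\item[(i)] A test of the reverse hypothesis $d\le d_0$ that has level $\alpha$
over $\cA_p^\circ$ has power at most $\alpha$ at every $(d,A)$ with
$d\le d_0+p-\deg A$.
\item[(ii)] Let $A\in\cA_p^\circ$ and $d_0-1\le d<d_0$. A test of $d\ge d_0$
that has level $\alpha$ over $\cA_p$ has power at $(d,A)$ at most
\[
\frac{n/(2B_A'(1))+\log2}{\log(1/\alpha)}.
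\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $j=p-\deg A$. As $a\uparrow1$, the law at the null point
$(d-j,(1-az)^jA)$ tends in total variation to the law at $(d,A)$.

(ii) The reproducing kernel of $H^2\ominus B_AH^2$ at $1$ is $(1-B_A)/(1-z)$.
Its squared norm and its value at $1$ both equal $B_A'(1)$. So there is
$G\in1+\cK_A$ with $G(1)=0$ and $\|G\|_2^2=1+1/B_A'(1)$. Reflect in the circle
any zeros of the polynomial $AG$ that lie inside the disc, keeping the value
$1$ at the origin. This can only decrease $\|G\|_2$. Now $AG=(1-z)A_1$ with
$A_1\in\cA_p$. The Kullback--Leibler divergence from $(d,A)$ to the null point
$(d+1,A_1)$ is
\[
\tfrac12\sum_{j=1}^{n-1}(n-j)G_j^2\le\frac{n}{2B_A'(1)},
\]
where the $G_j$ are the Taylor coefficients of $G$. By data processing, this
divergence is at least $(\text{power})\times\log(1/\alpha)-\log2$.
\end{proof}

Thus, as $p\to\infty$, the reverse hypothesis cannot be tested against any
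fixed alternative. For (1.2), at the alternatives in (ii), both error
probabilities can tend to zero only if $B_A'(1)=o(n)$.

\section{An alternative approach}

\subsection{Certified fits and the test}

Put $\ell=\log n$. Fix $b\ge2$, and then a constant $c$ that is sufficiently
large in terms of $b$ alone. Define
\[
\kappa(A)=\min\{\tau(p+1/I),\ \tau^3\beta^2\},\qquad
\cR_n=\{A\in\cA_p^\circ:\ \kappa(A)\le n/\ell^{c}\}.
\]
By (2.2), $\tau\le4\kappa$.

For a trial pair $(\td,\tA)$, let $v=\tA(L)\Delta^{\td}y$ be the residuals and
$r_j=\sum_tv_tv_{t-j}/\sum_tv_t^2$ their autocorrelations. For
$h=\sum_{j\ge1}h_jz^j$ write $R_v(h)=\sum_{j<n}h_jr_j$. The pair is
\emph{certified} if the following conditions hold.

\begin{description}
\item[(C1)] $\tA\in\cR_n$.
\item[(C2)] $v_1\ne0$ and $|v_2|\le\ell^b|v_1|$. For all real $\theta$ and all
integers $k$ with $\tau(\tA)\le k\le n$,
\[
\Big|\sum_{j=1}^kr_je^{ij\theta}\Big|\le\ell^b\sqrt{\frac kn},\qquad
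\Big|\sum_{t=n-k+1}^nv_te^{it\theta}\Big|\le
\ell^b\Big(\frac kn\sum_{t=1}^nv_t^2\Big)^{1/2}.
\]
\item[(C3)] $|R_v(h)|\le\ell^b\sqrt{p/n}\,\|h\|_2$ for all $h\in\cK_{\tA}$.
\item[(C4)] $|R_v(w_{\tA})|\le\ell^b\sqrt{I(\tA)/n}$.
\end{description}

With $z_\alpha=\Phi^{-1}(1-\alpha)$, define
\begin{equation}
\widehat d(\td,\tA)=\td+\frac{R_v(w_{\tA})}{I(\tA)},\qquad
U_n=\inf\Big\{\widehat d(\td,\tA)+\frac{z_\alpha}{\sqrt{nI(\tA)}}\Big\}.
\tag{3.1}
\end{equation}
The infimum runs over certified pairs and equals $+\infty$ if there are none.
It is universally measurable. \textbf{The test rejects $H_0$ when $U_n<d_0$.}

\subsection{Asymptotics under the null and the alternative}

\begin{theorem}\label{main}
Let $p_n\ge1$, $d_n\in\mathbb R$, $\sigma_n>0$ and $A_n\in\cA_{p_n}$ be
arbitrary. There are random variables $\xi_n\Rightarrow N(0,1)$ such that
\begin{equation}
\sup\Big|\sqrt{nI(\tA)}\,\big(\widehat d(\td,\tA)-d_n\big)-\xi_n\Big|
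\overset{p}{\to}0, \tag{3.2}
\end{equation}
where the supremum is over certified pairs with $\td<d_n+7/8$, and is zero if
there are none.

If $A_n\in\cR_n$, then with probability tending to one certified pairs exist
and all of them have $\td<d_n+7/8$. Moreover $I(\tA)/I(A_n)\to1$ in
probability, uniformly over them.
\end{theorem}

\begin{proof}
See Appendix 1.
\end{proof}

The first assertion does not assume $A_n\in\cR_n$. It holds for all certified
fits simultaneously, so the way in which a fit was found is irrelevant.

\section{Size and power of the test}

\subsection{Uniform size and optimal power}

\begin{theorem}\label{size}
For each $n$ and $A$, the rejection probability is a nonincreasing function of
$d$. For every sequence $p_n$,
\[
\limsup_{n\to\infty}\ \sup_{d\ge d_0,\ A\in\cA_{p_n},\ \sigma>0}
P(U_n<d_0)\le\alpha.
\]
\end{theorem}

\begin{proof}
Replacing $y$ by $\Delta^{-s}y$ shifts all certified values $\td$, and hence
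$U_n$, by $s$. Rescaling $y$ changes nothing. So the law of $U_n-d$ does not
depend on $(d,\sigma)$, which gives the monotonicity.

Now take $d=d_0$ and any sequence $A_n$. By (2.2) and (C1),
$nI(\tA)\ge\ell^c/768$. By (C4), a certified pair with $\td\ge d+7/8$ therefore
contributes a value larger than $d$ to the infimum in (3.1), once $n$ is large.
For the other pairs (3.2) applies. Hence
$P(U_n<d)\le P(\xi_n+z_\alpha<o_p(1))\to\alpha$.
\end{proof}

\begin{theorem}\label{power}
Let $A_n\in\cR_n$.
\begin{enumerate}
\item[(i)] For every sequence $d_n$,
$\sqrt{nI(A_n)}\,(U_n-d_n)\Rightarrow N(z_\alpha,1)$. Hence, if
$\sqrt{nI(A_n)}\,(d_0-d_n)\to\mu\in(0,\infty]$, the power tends to
$\Phi(\mu-z_\alpha)$.
\item[(ii)] For Gaussian $u_t$, no sequence of tests that satisfies the level
bound of Theorem~\ref{size} has a larger limiting power, even if it is designed
for the particular sequence $(d_n,A_n,\sigma_n)$.
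\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is immediate from Theorem~\ref{main}. For part (ii) see Appendix 2.
\end{proof}

\begin{example}[Almost as many lags as observations]
Fix $A\in\cA_q^\circ$, and let $p\to\infty$ with $p\le n/\ell^{c+1}$. Then
$B_A=z^{p-q}B_0$ with $B_0$ fixed. So $\tau=p+O(1)$, $\beta=O(1/p)$ and
$A\in\cR_n$ eventually. Since $\int_0^1(B_A(a)-a^p)^2da=O(p^{-3})$, (2.1) gives
$I\sim\sum_{j>p}j^{-2}\sim1/p$. The power at $d=d_0-\mu\sqrt{p/n}$ therefore
tends to $\Phi(\mu-z_\alpha)$. By Theorem~\ref{limits}(ii), $p=o(n)$ is
necessary for both errors to vanish.
\end{example}

\begin{example}[Near-unit roots]
Fix $p$. Any sequence of Blaschke products of degree $p$ has a subsequence
converging in the open disc to a Blaschke product of degree at most $p$. The
moments on $[0,1]$ of the limit are not all zero, so
$\inf_{\cA_p^\circ}I>0$. Also $\tau\le2p/\gamma$, where
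$\gamma=\min_i(1-|a_i|)$. Thus the test is efficient, at rate $\sqrt n$,
whenever $\gamma\ge\ell^{c+1}/n$. The roots may have any arguments and
multiplicities. By Theorem~\ref{limits}(ii), a real root $1-O(1/n)$ prevents
both errors from vanishing.
\end{example}

\begin{example}[Ill-conditioned dynamics]
By (2.2), $\kappa\le193\tau^2$. So the test is efficient at every polynomial
with $p/\gamma\le\sqrt n/\ell^{c}$. An example is $(1-0.9z)^p$, whose spectrum
varies by a factor exponential in $p$.
\end{example}

\subsection{Implementation by auxiliary regressions}

Restricting the infimum in (3.1) can only increase $U_n$, so it preserves the
level bound. In the three examples, least squares fits are enough to preserve
the power as well.

\begin{proposition}\label{ls}
Let $b$ exceed a suitable absolute constant. Suppose that either
\begin{enumerate}
\item[(i)] $q=p$, and $A_n\in\cA_p^\circ$ satisfies
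$\tau(p+1/I)\le n/(2\ell^c)$; or
\item[(ii)] $q$ and $A\in\cA_q^\circ$ are fixed, and $q\le p\le n/\ell^{c+1}$.
\end{enumerate}
Let $\td$ be nonrandom with $|\td-d|\le n^{-4}$. Let $\tA$ be obtained by
regressing $\Delta^{\td}y_t$ on its first $q$ lags, over $t=1,\dots,n$. Then
$(\td,\tA)$ is certified with probability tending to one.
\end{proposition}

\begin{proof}
See Appendix 3.
\end{proof}

For $|d|\le n$ it thus suffices to run the regressions with $q\le p$ and
$\td\in n^{-4}\mathbb Z\cap[-n,n]$, and to stop at the first certified one.

\section{Concluding remarks and discussion}

The direction of the null hypothesis chosen in [1] is the one that can be
tested without restricting the autoregression. An autoregressive polynomial can
imitate additional integration, but it cannot remove a singularity of the
spectrum at frequency zero. Some remarks on the scope of the results follow.

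\begin{itemize}
\item An unrestricted moving average factor cannot be added to the null. The
law at $(d,A)$ equals the law at $(d+1,A)$ with the factor $1-L$, so no power
would remain for $d\ge d_0-1$.
\item The level is controlled on all of $\cA_p$, but power is established only
on $\cR_n$. In particular we prove no power at exact seasonal unit roots.
\item The results are asymptotic. The exponents $b$ and $c$ have not been
optimized or calibrated for finite samples, and deterministic terms are not
treated.
\end{itemize}

\section*{Appendix 1: Proof of Theorem \ref{main}}

\subsection*{Notation}

Throughout, $n$ is large. The letter $C$ denotes constants that may depend on
$b$, but not on $c$, $n$, $p$ or the parameters. We write $X\preceq Y$, or
$X=\tO(Y)$, if $|X|\le\ell^CY$. Since $c$ is chosen last, any quantity that is
$\tO(\ell^{-c/2})$ is smaller than the negative powers of $\ell$ that we need.

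A function \emph{has scale $m$} if it is analytic and bounded by $n^C$ in
$|z|<1+1/(m\ell^C)$. Sums and products of such functions have scale $m$. By
Cauchy's estimates, such a function and its derivative are approximated on the
closed disc, to any fixed negative power of $n$, by a Taylor polynomial of
degree $\preceq m$ and its derivative.

A \emph{Dirichlet projection} keeps a block of at most $n^C$ consecutive
Fourier coefficients. Its norm on every $L^s$ is at most $C\ell$.

A vector $v$ is \emph{white from $\tau$} if it satisfies (C2) with $\tau$ in
place of $\tau(\tA)$. Put
\[
[f,g]_v=\frac{\sum_{t=1}^n(f(L)v)_t\,\overline{(g(L)v)_t}}{\sum_{t=1}^nv_t^2},
\qquad E_v(f,g)=[f,g]_v-\ip fg.
\]
If $h(0)=0$, then $R_v(h)=[h,1]_v=E_v(h,1)$.

\subsection*{Part 1: Three estimates}

\begin{lemma}\label{white}
Let $v$ be white from $\tau\le n$, and let $(s,s')$ be $(1,\infty)$, $(2,2)$ or
$(\infty,1)$. For bounded analytic $f,g$ we have
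$E_v(f,g)\preceq\|f\|_s\|g\|_{s'}$. If $f$ and $g$ have scale $m\ge\tau$, then
\[
E_v(f,g)\preceq\sqrt{m/n}\,\|f\|_s\|g\|_{s'}+n^{-5}.
\]
\end{lemma}

\begin{proof}
Normalize $\sum v_t^2=n$ and let $V_k=\sum_{t>n-k}v_tz^t$. By (C2),
$\|V_k\|_\infty\preceq\sqrt k$ for $k\ge\tau$. We have
$[f,g]_v=n^{-1}\ip{\Pi(fV_n)}{gV_n}$, where $\Pi$ projects on
$z,\dots,z^n$. H\"older's inequality gives the first bound.

For the second, the first bound lets us replace $f$ and $g$ by polynomials of
degree at most $k$, where $m\le k\preceq m$. It also settles the case $k>n$.
For $k\le n$, extend the sum over $t$ to $n+k$ and subtract the added terms:
\[
[f,g]_v=\int f\bar g\Big(1+2\operatorname{Re}\sum_{j\le k}r_jz^j\Big)
-\frac1n\ip{\Pi'(fV_k)}{gV_k}.
\]
Here $\Pi'$ projects on $z^{n+1},\dots,z^{n+k}$. Now apply (C2) and H\"older's
inequality.
\end{proof}

Given $m\ge2$, put $\rho=1-1/m$. A \emph{tail function} is
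\[
T=z\int_\rho^1t(a)k_a\,da,\qquad
|t(a)|\le x^{-1/8}(1-x)^{-7/8},\quad x=m(1-a).
\]
Since $|1-ae^{i\theta}|\ge(1-a+|\theta|)/C$ for $|\theta|\le\pi$,
\begin{equation}
|T(e^{i\theta})|\le C\min\{(m|\theta|)^{-1/8},(m|\theta|)^{-1}\}. \tag{A1}
\end{equation}
In particular $\|T\|_s^s\preceq1/m$ for $1\le s\le4$ and $m\le n$.

\begin{lemma}\label{tail}
Let $v$ be white from $\tau\le m\le n$, and let $f,g$ have scale $m$. Let $P$
and $Q$ be products of tail functions, with one, two or three factors in all.
Then
\[
E_v(fP,gQ)\preceq(mn)^{-1/2}\|f\|_\infty\|g\|_\infty+n^{-5}.
\]
\end{lemma}

\begin{proof}
Expand the $j\le3$ factors as integrals of kernels $k_{a_i}$. Label them so
that $x_i=m(1-a_i)$ satisfies $x_1\le\dots\le x_j$. Apply Lemma~\ref{white} at
scale $m/x_1$, using its first bound when $m/x_1>n$, with the $L^1$ norm on the
side that contains $k_{a_1}$. We have $\|k_{a_1}\|_1\le C\log(em/x_1)$ and
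$\|k_{a_i}\|_\infty=m/x_i$. Apart from the $n^{-5}$ term, the result is
$\tO((mn)^{-1/2}\|f\|_\infty\|g\|_\infty)$ times
\[
\int_{0<x_1\le\dots\le x_j<1}\frac{\log(em/x_1)}{x_1^{1/2}\,x_2\cdots x_j}
\prod_{i=1}^jx_i^{-1/8}(1-x_i)^{-7/8}\,dx_i.
\]
Integrating in the order $x_1,x_2,x_3$ shows that this is $O(\ell)$, because
$3/8<1/2$.
\end{proof}

\begin{lemma}\label{cont}
Let $A\in\cA_p^\circ$, and let $P$ be a real polynomial of degree at most
$p+N$, where $N\ge0$. Let $m\ge\tau(A)+N+1$, $|\zeta|\le1$ and
$\Psi=(1-\rho z)^\zeta P/A$. On $|z|\le1+1/(2m)$, the functions $B_A$ and
$\Psi$ are analytic, $|B_A|\le2$ and $|\Psi|\le C\|\Psi\|_\infty$.
\end{lemma}

\begin{proof}
Let $1\le|z|\le1+1/(2m)$. Since $|B_A'|\le\tau$ in the disc,
$|B_A(1/z)|\ge1/2$. So $A(z)\ne0$ and $|B_A(z)|\le2$. With
$P^*(z)=z^{p+N}P(1/z)$,
\[
P(z)/A(z)=z^NB_A(z)\,P^*(1/z)/A(1/z).
\]
By the maximum principle, $(1-\rho z)^\zeta P^*/A$ is bounded by
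$\|\Psi\|_\infty$ in the disc. Finally $|z|^N\le2$, and $|1-\rho z|$ and
$|1-\rho/z|$ differ by a factor of at most $3$.
\end{proof}

\subsection*{Part 2: Rigidity}

\begin{lemma}\label{rigid}
Let $\tA\in\cA_p^\circ$, $A\in\cA_p$, $G=A/\tA$ and $\delta>-7/8$. Let
$\tau(\tA)\le\tau\le4n/\ell^c$ and $\eta=\sqrt{\tau/n}$. Suppose that $u$ and
$v$ are white from $\tau$, and that $u$ is a positive multiple of
$\Delta^\delta G(L)v$. Then $A\in\cA_p^\circ$, the functions $G$, $1/G$ and
$B_A$ have scale $\tau$, and
\[
|\delta|+\|G-1\|_\infty+\|B_A-B_{\tA}\|_\infty
+\frac{|\tau(A)-\tau(\tA)|}{\tau}\preceq\eta.
\]
\end{lemma}

\begin{proof}
We have $u_2/u_1=v_2/v_1-\delta+A'(0)-\tA'(0)$, so
$|\delta|\le2p+2\ell^b$. Write $\delta=N+\zeta$ with an integer $N\ge0$ and
$\zeta\in(-7/8,1/8]$. The sign of $N$ is where the direction of the hypothesis
enters. Put $m=\tau+N+1\preceq\tau$ and $\rho=1-1/m$.

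Cauchy's formula in the variable $1/z$, applied around the cut $[\rho,1]$,
gives
\begin{equation}
\varphi:=\Big(\frac{1-\rho z}{1-z}\Big)^{\zeta}
=1+\zeta z\int_\rho^1t(a)k_a\,da,\qquad
t(a)=\frac{\sin\pi\zeta}{\pi\zeta}\Big(\frac{a-\rho}{1-a}\Big)^\zeta,
\tag{A2}
\end{equation}
with $t=1$ if $\zeta=0$. Thus $\varphi=1+\zeta T$ for a tail function $T$.

Rescale $u$ so that $\sum u_t^2=\sum v_t^2$, and write
$u=\lambda\Delta^\delta G(L)v$. With
$\Psi=\lambda(1-\rho z)^\zeta(1-z)^NG$ we have $\varphi(L)u=\Psi(L)v$. Hence,
exactly,
\begin{equation}
[f\varphi,g\varphi]_u=[f\Psi,g\Psi]_v. \tag{A3}
\end{equation}

Let $M=\|\Psi\|_\infty$. By Lemma~\ref{cont}, $\Psi/M$ has scale $m$. Choose an
integer $\nu$ with $2m\le\nu\preceq m$ such that $|\Psi|^2$ is within
$M^2n^{-5}$ of a trigonometric polynomial of degree $\nu$. Let $K$ be any
trigonometric polynomial of degree at most $3\nu$ with $\|K\|_1\le3$, so that
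$\|K\|_\infty\preceq m$. Take $f=z^{3\nu}K$ and $g=z^{3\nu}$ in (A3).
Lemmas~\ref{white} and~\ref{tail} give
\begin{equation}
\int K\,(|\varphi|^2-|\Psi|^2)\preceq\eta(1+M^2). \tag{A4}
\end{equation}

First let $K$ run over the translates of the de la Vall\'ee Poussin kernel that
reproduces degree $\nu$. By (A1), $\int K|\varphi|^2=1+\tO(|\zeta|)$. So
\begin{equation}
\big\||\Psi|^2-1\big\|_\infty\preceq|\zeta|+\eta(1+M^2). \tag{A5}
\end{equation}
As $\eta\le2\ell^{-c/2}$, it follows that $M\preceq1$.

Next take $K=z^{2\nu}\sum_{|j|<\nu}(1-|j|/\nu)z^j$. Its frequencies exceed
$\nu$, so $\int K|\Psi|^2\preceq n^{-5}$. For $j\ge1$, the reproducing property
gives
\[
\int z^j|\varphi|^2=\ip{z^j\varphi}{\zeta T}
=\zeta\int_\rho^1t(a)\varphi(a)a^{j-1}\,da.
\]
The integrand is positive. It is at least $\ell^{-C}$ when $j\le3\nu$ and
$1/(2\nu)\le1-a\le1/\nu$. The coefficients of $K$ are nonnegative and sum to
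$\nu$, so $|\int K|\varphi|^2|\ge\ell^{-C}|\zeta|$. Now (A4) yields
$\zeta\preceq\eta$, and (A5) yields $|\Psi|=1+\tO(\eta)$ on the circle.

In particular $\Psi$ has no zero on the circle. Therefore $N=0$,
$\delta=\zeta$ and $A\in\cA_p^\circ$. Since $\Psi$ has no zero in the disc
either, $|\Psi|=1+\tO(\eta)$ there, and
\begin{equation}
\lambda=\Psi(0)=1+\tO(\eta). \tag{A6}
\end{equation}
By Lemma~\ref{cont}, $|\Psi'|\le Cm$ on $|z|\le1+1/(4m)$. So $|\Psi|\ge1/2$ on
$|z|\le1+1/(Cm)$, and $G$, $1/G$ and $\log G$ have scale $m$.

The function $\log G$ vanishes at $0$, and its real part is $\tO(\eta)$ on the
circle. Its Taylor polynomials are Dirichlet projections of twice that real
part. Hence $\|\log G\|_\infty\preceq\eta$. The identity
$B_A(z)=B_{\tA}(z)G(1/z)/G(z)$ shows that $B_A$ has scale $m$ and that
$\|B_A-B_{\tA}\|_\infty\preceq\eta$. Bernstein's inequality, applied to a
Taylor polynomial, gives $\|B_A'-B_{\tA}'\|_\infty\preceq m\eta$.
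\end{proof}

\subsection*{Part 3: Expansion of the score}

Write $\tB,\tF,\tI,w,\beta$ for the quantities attached to $\tA$.

\begin{lemma}\label{expand}
In Lemma~\ref{rigid}, let $\tA\in\cR_n$ and $\tau=\tau(\tA)$. Suppose that
(C3) holds for $(v,\tA)$ and for $(u,A)$. Then
\[
R_v(w)=\delta\tI+(1+\tO(\eta))\,R_u(zB_A\tF)
+\tO\Big(\ell^{-c/2}\big(\sqrt{\tI/n}+|\delta|\tI\big)\Big).
\]
\end{lemma}

\begin{proof}
We keep the notation of the previous proof, where now $m=\tau+1$. Put $g=G-1$
and $e=G(1-\rho z)^\delta-1$. Both have scale $m$ and are uniformly
$\tO(\eta)$, and $\|e-g\|_\infty\preceq|\delta|$. For $h(0)=0$, identity (A3)
applied to the pair $(h,1)$ becomes
\begin{align}
&R_v(h)+\ip he+\ip{he}e+E_v(he,1+e)+E_v(h,e)\notag\\
&\quad=\lambda^{-2}\big\{R_u(h)+\delta\ip hT+\delta^2\ip{hT}T
+\delta E_u(hT,\varphi)+\delta E_u(h,T)\big\}. \tag{A7}
\end{align}
We shall use that $\eta(mn)^{-1/2}$ and $\eta^2/m$ are at most $1/n$.

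\emph{The choice $h=g$.} Here $g\in\cK_{\tA}$, and $g=(1-1/G)+g^2/G$ with
$1-1/G\in\cK_A$. By (C3) and Lemma~\ref{white},
\[
|R_v(g)|+|R_u(g)|\preceq\sqrt{p/n}\,\|g\|_2+\eta\|g\|_2^2+n^{-5}.
\]
Also $\ip ge=\|g\|_2^2+\tO(|\delta|\,\|g\|_2)$. By (A1) and
Lemmas~\ref{white} and~\ref{tail}, the other terms in (A7) are
$\tO(\eta\|g\|_2^2+|\delta|\,\|g\|_2+1/n)$. Absorb $\eta\|g\|_2^2$ and solve
the quadratic inequality. Since $|B_A-\tB|\le C|g|$ on the circle, we get
\begin{equation}
\|g\|_2+\|e\|_2+\|B_A-\tB\|_2\preceq\sqrt{p/n}+|\delta|. \tag{A8}
\end{equation}

\emph{The choice $h=w$.} Split $z\tF=f_0+T_1$, where
$f_0=z\int_0^\rho\tB(a)k_a\,da$ and $T_1$ is a tail function. The function
$f_0$ has scale $m$, and $\|f_0\|_\infty\preceq1$. By (2.2) and (A1),
\[
\|f_0\|_1+\|w\|_1\preceq\beta,\qquad \|f_0\|_2+\|w\|_2\preceq\sqrt{\tI}.
\]
Also $|\tF(z)|\le C\log(4/|1-z|)$ in the closed disc. Put
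\[
D=\min\big\{\beta\eta,\ \sqrt{\tI}\,(\sqrt{p/n}+|\delta|)\big\}.
\]
Apply Lemma~\ref{white} to the terms containing $f_0$, with exponents
$(1,\infty)$ or with (A8). Apply Lemma~\ref{tail} to those containing $T_1$.
This gives
\[
|\ip{we}e|+|E_v(we,1+e)|+|E_v(w,e)|+|R_u(w-zB_A\tF)|\preceq\eta D+1/n.
\]
By (A1) and Lemma~\ref{tail}, the last three terms in the braces of (A7) are
$\tO(1/n)$.

Two inner products remain. First,
$e=g+\delta\log(1-\rho z)+\tO(|\delta g|+\delta^2)$ pointwise, and $w\perp g$.
So
\[
\ip we=\delta\ip w{\log(1-\rho z)}+\tO(\eta D).
\]
Second, $\ip wT=\int_\rho^1t(a)\tB(a)\tF(a)\,da\preceq1/m$. Replacing $t$ by
$1$ changes this integral by $\tO(|\delta|/m)$, and replaces $T$ by
$\log(1-\rho z)-\log(1-z)$. Using (A6) and $\ip w{-\log(1-z)}=\tI$, we obtain
\[
\lambda^{-2}\delta\ip wT=\delta\ip w{\log(1-\rho z)}+\delta\tI+\tO(1/n).
\]
Therefore (A7) reads
\[
R_v(w)=\delta\tI+\lambda^{-2}R_u(zB_A\tF)+\tO(\eta D+1/n).
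\]

Finally, (2.2) gives $1/n\le C\eta\sqrt{\tI/n}$, together with the two bounds
\[
\eta D\le C\sqrt{\frac{\tau^3\beta^2}n}\sqrt{\frac{\tI}n},\qquad
\eta D\le\sqrt{\frac{\tau p}n}\sqrt{\frac{\tI}n}
+\sqrt{\frac{\tau}{n\tI}}\,|\delta|\tI.
\]
Since $\kappa(\tA)\le n/\ell^c$, one of them gives the stated remainder.
\end{proof}

\subsection*{Part 4: The probabilistic argument}

We use two published results. Let $H$ be a real strictly lower triangular
matrix, with operator norm $\|H\|$ and Frobenius norm $\|H\|_F$.
\begin{itemize}
\item The Hanson--Wright inequality [13] states that
\[
P(|u'Hu|>x)\le2\exp\{-c_0\min(x^2/\|H\|_F^2,\ x/\|H\|)\},
\]
where $c_0>0$ depends only on the law of $u_1$.
\item By de Jong's theorem [3], $u'Hu/\|H\|_F\Rightarrow N(0,1)$ whenever
$\|H\|/\|H\|_F\to0$.
\end{itemize}
Note also that $E(u'Hu)^2=\|H\|_F^2$.

\emph{A good event.} Write $A=A_n$ and $d=d_n$. Let $\Omega_n$ be the event
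that $u$ is white from $1$ and, if $A\in\cA_p^\circ$, that $(u,A)$ satisfies
(C3), in both cases with exponent $2$ in place of $b$. Then $P(\Omega_n)\to1$,
for the following reasons. We have $n^{-1}\sum u_t^2\to1$, and $u_2/u_1$ is
finite almost surely. The quadratic forms in (C2) have $\|H\|_F^2\le nk$ and
$\|H\|\le k$, and the linear forms are sub-Gaussian. So, on
$\{\sum u_t^2\ge n/2\}$, each exceeds half its threshold with probability
$O(e^{-c_1\ell^2})$, for some $c_1>0$. A union bound over $k$ and over a grid
of mesh $n^{-3}$ in $\theta$ gives (C2). For (C3), sum the second moments over
an orthonormal basis of $\cK_A$ and use Markov's inequality.

\emph{A nonrandom reference polynomial.} Let $\mathcal N_n$ be the set of
$\tA\in\cR_n$ for which the conclusions of Lemma~\ref{rigid} about $A$, $B_A$
and $\tau(A)$ hold with $\tau=\tau(\tA)$. This set is nonrandom. The residuals
of a trial pair satisfy $\sigma u=\Delta^\delta(A/\tA)(L)v$ with
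$\delta=d-\td$. So on $\Omega_n$, every certified pair with $\td<d+7/8$ has
$\tA\in\mathcal N_n$.

If $\mathcal N_n$ is empty, take $\xi_n=n^{-1/2}\sum u_t$; there is nothing
more to prove for such $n$. Otherwise fix $A^*\in\mathcal N_n$, with associated
$B^*,F^*,I^*,\beta^*$. If $A\in\cR_n$, choose $A^*=A$.

All members of $\mathcal N_n$ have $\tau$ within a factor $2$ of $\tau(A)$. Put
$\eta=\sqrt{\tau(A)/n}$. For $\tA\in\mathcal N_n$ the maximum principle gives
\[
\int_0^1(\tB-B^*)^2da\preceq\min\{\eta^2,\ \eta(\beta+\beta^*)\}.
\]
If one of the two polynomials has $\kappa=\tau(p+1/I)$, then
$\eta^2\le C\ell^{-c}I$ for that polynomial. Otherwise both have
$\kappa=\tau^3\beta^2$, and both satisfy $\eta\beta\le C\ell^{-c/2}I$ by (2.2).
In either case the integral is at most $\ell^{-5}\max(\tI,I^*)$. By (2.1),
uniformly on $\mathcal N_n$,
\begin{equation}
\tI/I^*\to1,\qquad\int_0^1(\tB-B^*)^2da\le\ell^{-4}I^*. \tag{A9}
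\end{equation}

\emph{The normal limit.} Put $h=zB_AF^*$ and $\xi_n=\sqrt{n/I^*}\,R_u(h)$. Let
$H$ be the $n\times n$ matrix of $h(L)$. The matrix of $B_A(L)$ is a
contraction, and the $j$th coefficient of $F^*$ is at most $1/(j+1)$ in
absolute value. So $\|H\|\le C\ell$.

Removing the range $a>1-1/(\ell\tau(A))$ from the integral that defines $F^*$
changes $h$ by $o(\sqrt{I^*})$ in $H^2$, by (2.1) and (2.2). What remains has
scale $\tau(A)$, so its mass lies on lags $o(n)$. Consequently
\begin{equation}
\|H\|_F^2=\sum_{j<n}(n-j)h_j^2\sim nI^*,\qquad\|H\|/\|H\|_F\to0. \tag{A10}
\end{equation}
Hence $\xi_n\Rightarrow N(0,1)$.

\emph{Uniformity over the fits.} Let $Z(a)=\sqrt n\,R_u(zB_Ak_a)$. The first
$n$ coefficients of $B_Ak_a$ have sum of squares at most
$\min\{n,(1-a)^{-1}\}$. Therefore $\int_0^1Z^2da=O_p(\ell)$. Since
$\sqrt n\,R_u(zB_A\tF)=\int_0^1\tB Z\,da$, (A9) and the Cauchy--Schwarz
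inequality give
\[
\sqrt{n/\tI}\,R_u(zB_A\tF)=\xi_n+o_p(1)
\]
uniformly on $\mathcal N_n$. With $S=\sqrt{n\tI}$, Lemma~\ref{expand} becomes
\begin{equation}
S\,R_v(w)/\tI=S\delta+\xi_n+o_p(1)+\tO(\ell^{-c/2}S|\delta|). \tag{A11}
\end{equation}
So far (C4) has not been used. It bounds the left side by $\ell^b$. Hence
$S|\delta|=O_p(\ell^b)$ uniformly, and the last term is $o_p(1)$. As
$\widehat d-d=R_v(w)/\tI-\delta$, this proves (3.2).

\emph{The case $A\in\cR_n$.} The true pair is certified with probability
tending to one, with (C4) following from Chebyshev's inequality. Suppose that,
on $\Omega_n$, some certified pair has $\td\ge d+7/8$. Apply Lemma~\ref{rigid}
with $(u,A)$ and $(v,\tA)$ interchanged and with
$\tau=\max\{\tau(A),\tau(\tA)\}$. It gives $\td-d=o(1)$, a contradiction. The
assertion about $I(\tA)/I(A)$ is (A9).\ \rule{0.5em}{0.5em}

\section*{Appendix 2: Proof of Theorem \ref{power}(ii)}

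We may assume $\mu<\infty$. Drop the subscripts $n$ and $A$, and put
$\delta=d_0-d\sim\mu/\sqrt{nI}$. Then $\delta=O(\ell^{-c/2})$. Let $t$ be given
by (A2) with $\rho=0$ and $\zeta=\delta$. Define
$F_\delta=\int_0^1t(a)B(a)k_a\,da$ and
\[
G=(1-z)^{-\delta}-\delta zBF_\delta
=1+\delta z\int_0^1t(a)\,(1-B(a)B)\,k_a\,da\ \in\ 1+\cK_A.
\]
Since $B(1)=1$ and $|B'|\le\tau$, we have
$|(1-B(a)B)k_a|\le C\min\{\tau,(1-a)^{-1}\}$ in the closed disc. So
$\|G-1\|_\infty\preceq\delta$. Hence $AG\in\cA_p^\circ$, and $(d_0,AG,\sigma)$
belongs to the null.

Under the alternative, the standardized residuals at this null point are
$\psi(L)u$, where
\[
\psi=(1-z)^\delta G=1-\delta(1-z)^\delta zBF_\delta.
\]
We have $t-1\preceq\delta$ on $[n^{-2},1-n^{-2}]$, and
$(1-e^{i\theta})^\delta-1\preceq\delta$ for $n^{-2}\le|\theta|\le\pi$. The
omitted ranges contribute $O(\delta^2/n)$ to the squared norms below. By (2.1)
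and (2.2),
\[
\|F_\delta-F\|_2^2\preceq\delta^2\beta,\qquad
\|((1-z)^\delta-1)F\|_2^2\preceq\delta^2I.
\]
Also $\beta/I^2\le C\kappa$ by (2.2), so $\delta^2\beta/I=O(\ell^{-c})$.
Therefore $\|\psi-1+\delta w\|_2=o(n^{-1/2})$.

By (A10) with $A^*=A$, the matrix $Q$ of $\psi(L)-1$ satisfies $\|Q\|_F\to\mu$
and $\|Q\|\to0$. The two densities have the same Jacobian. Under the
alternative, the log likelihood ratio of the null point to the alternative is
thus
\[
-u'Qu-\tfrac12|Qu|^2\Rightarrow N(-\mu^2/2,\ \mu^2).
\]
Here we used de Jong's theorem and
$\operatorname{var}|Qu|^2\le2\|Q\|^2\|Q\|_F^2\to0$. By Le Cam's first and third
lemmas and the Neyman--Pearson lemma, a test of asymptotic level $\alpha$ at
this one null point has limiting power at most
$\Phi(\mu-z_\alpha)$.\ \rule{0.5em}{0.5em}

\section*{Appendix 3: Proof of Proposition \ref{ls}}

Put $\bar u=\Delta^{\td-d}u$. Then $|\bar u-u|\le C\ell n^{-4}|u|$. With
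probability tending to one, $\bar u$ therefore satisfies the conditions of
$\Omega_n$ with exponent $3$. In verifying (C1)--(C3) we use only these
conditions, so the exponents hidden in $\preceq$ do not depend on $b$.

\emph{Case (i).} Let $\tau=\tau(A)$ and $\eta=\sqrt{\tau/n}$. Write $\tA=AG$
with $G=1+g$ and $g\in\cK_A$. The residuals are $v=\sigma G(L)\bar u$, and the
normal equations are $[h,G]_{\bar u}=0$ for $h\in\cK_A$.

The reproducing kernel of $\cK_A$ at a point $z_0$ of the circle has $L^2$ norm
at most $\sqrt\tau$. Its modulus on the circle is at most
$\min\{\tau,2/|z-z_0|\}$, so its $L^1$ norm is $\preceq1$. In particular, by
Lemma~\ref{cont}, unit vectors of $\cK_A$ have scale $\tau$. By
Lemma~\ref{white} the normal equations have a unique solution, and
\[
\ip hg=-R_{\bar u}(h)+\tO(\eta\|h\|_2\|g\|_2),\qquad h\in\cK_A.
\]
Taking $h=g$ gives $\|g\|_2\preceq\sqrt{p/n}$. Taking the reproducing kernels
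gives $\|g\|_\infty\preceq\eta+\eta\sqrt{p\tau/n}\preceq\eta$.

By Lemma~\ref{cont}, $G$ and $1/G$ have scale $\tau$. As at the end of the
proof of Lemma~\ref{rigid}, $\tA\in\cA_p^\circ$, $\tau(\tA)/\tau\to1$ and
$\|B_{\tA}-B_A\|_\infty\preceq\eta$. Since $\eta^2\le\ell^{-c}I(A)$, (2.1)
gives $I(\tA)/I(A)\to1$. This proves (C1).

For (C2), note that $[G,G]_{\bar u}\to1$ and
$v_2/v_1=\bar u_2/\bar u_1+g'(0)$. Let $k\ge\tau(\tA)$ and
$D_k=\sum_{j=1}^ke^{ij\theta}z^j$, so that $\|D_k\|_1\preceq1$. Then
\[
[D_kG,G]_{\bar u}=\int D_k(|G|^2-1)+E_{\bar u}(D_kG,G)\preceq\sqrt{k/n}.
\]
Up to a negligible error, the Fourier sum of the last $k$ entries of
$G(L)\bar u$ is a Dirichlet projection of $G$ times the Fourier sum of the last
$k'\preceq k$ entries of $\bar u$. So it is $\preceq\sqrt k$. Thus (C2) holds
when $b$ is large enough.

The normal equations give $R_v=0$ on $\cK_{\tA}$, which is (C3). Finally (A11)
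applies, because it does not use (C4). Since $S\delta\to0$, it gives
$\sqrt{n/\tI}\,R_v(w)=O_p(1)$, and (C4) follows.

\emph{Case (ii).} Apply case (i) at the fixed order $q$. This gives
$\|g\|_\infty\preceq n^{-1/2}$. It also gives (C2), since raising the order to
$p$ only increases $\tau(\tA)$. At order $p$ we have $\tau(\tA)=O(p)$ and
$\beta(\tA)=O(1/p)$, so (C1) holds. If $h\in\cK_{\tA}$, then $hG\in\cK_A$, both
spaces being taken at order $p$. Hence
\[
[hG,G]_{\bar u}=R_{\bar u}(hG)+[hG,g]_{\bar u}\preceq\sqrt{p/n}\,\|h\|_2.
\]
This is (C3), and (C4) follows as before.\ \rule{0.5em}{0.5em}

\end{document}
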